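# The Sample Complexity of Decision-Focused Bias Correction in Newsvendor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much demand data is needed to size a multi-period newsvendor network with arbitrarily correlated demands. Er and Liu (2025) propose feeding the fluid model a decision-corrected arrival rate, on the premise that this avoids the curse of dimensionality in estimating the joint distribution. They prove consistency and leave finite-sample guarantees open.

We show that decision focus can reduce the data requirement by an unbounded factor. If each customer class has a bounded number of eligible pools, a corrected forecast built from $Z$ observations has relative regret $O(Z^{-1/2})$, whatever the size of the network. No decision-blind forecast, point or distributional, has a vanishing size-free regret once the planner's solver has any positive tolerance, even with two pools per class. On networks with all degrees bounded, we prove that the worst-case regret of sample average approximation is $\Theta(1/\log Z)$. This is also the rate of the original correction algorithm, so the correction given here needs exponentially fewer observations.

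## 1. Introduction

The data requirement of the single-item newsvendor problem

$$\min_{b\ge0}\; cb+p\,\mathbb E(D-b)^+$$

is well understood. The empirical $(1-c/p)$-quantile of $Z$ observations has relative regret of order $Z^{-1/2}$, and no method has a better worst-case order (Levi et al. 2007, Besbes and Mouchtaki 2023).

We ask the same question for a network with $m$ resource pools, $n$ customer classes and $T$ periods:

$$\min_{b\ge0}\; Tc^\top b+\mathbb E\sum_{t=1}^T\min_{x_t\ge0}\left\{p^\top(D_t-Rx_t):Ax_t\le b,\ Rx_t\le D_t\right\}.\tag{P1}$$

Each coordinate of $x_t$ is a job that assigns one class to one pool. The matrices $R$ and $A$ record the class served and the capacity consumed. This model underlies capacity investment and call-center staffing (Van Mieghem and Rudi 2002, Harrison and Zeevi 2005).

### 1.1. Connection between sampling and fluid approximation

A fluid approximation solves (P1) with a deterministic arrival profile. Since periods interact only through $b$, sample average approximation (SAA) is itself a fluid approximation, whose profile is the observed history.

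Er and Liu (2025) characterize when a $T$-period profile reproduces the optimal capacities. Their algorithm solves SAA and then constructs a profile that reproduces its solution. The statistical accuracy of that algorithm is therefore the accuracy of SAA.

### 1.2. Why must the forecast know the network?

The weakness of the mean forecast does not by itself justify decision focus. A forecaster who has never seen the network could still smooth the data, add stress scenarios or train a generative model. This leads to our question:

***Can a decision-corrected forecast learn from an amount of data independent of the network size, and can a decision-blind forecast do the same?***

Our contributions are as follows.

- **Decision focus is necessary.** For every sample size and every positive solver tolerance, there is a network with two pools per class on which every decision-blind forecast admits a plan far from optimal (Theorem 1).
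- **The exact rate of SAA is logarithmic.** On bounded-degree networks, its worst-case regret is $\Theta(1/\log Z)$. The lower bound holds for a unique exact optimum. No estimator of the whole cost function has a faster rate (Theorem 2).
- **Slow rates occur at nearly linear size.** SAA can have inverse-polylogarithmic regret on bounded-degree networks with only $Z^{1+\delta}$ nodes (Proposition 1).
- **A corrected forecast attains the optimal rate.** Its regret is $O(Z^{-1/2})$, independently of $m$, $n$ and $T$. Demand needs only a finite mean (Theorem 3).

Section 2 reviews related work and Section 3 gives the model. Section 4 treats decision-blind forecasts and SAA. Section 5 presents the correction, and Section 6 concludes. All proofs are in the appendix.

## 2. Literature Review

### 2.1. Decision-focused forecasting

**Point forecasts.** Homem-de-Mello et al. (2024) and Er and Liu (2025) study when a deterministic input reproduces a stochastic optimum. Liu (2026) surveys the wider area. We study the data needed to find such an input.

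**Comparisons with decision-blind estimation.** Elmachtoub and Grigas (2022) train predictions against the downstream cost. Hu et al. (2022) and Elmachtoub et al. (2023) show that estimating first can be statistically better when the model is well specified. Our comparison is distribution-free and covers every decision-blind estimator.

### 2.2. Sample complexity of stochastic programs

**Upper bounds.** Relative-error bounds for SAA in two-stage problems grow with the number of first-stage variables (Charikar et al. 2005). Stochastic approximation can avoid this dependence (Nemirovski et al. 2009). So can SAA, under additional convexity conditions or regularization (Liu and Tong 2024).

**Lower bounds.** The closest results concern general stochastic convex optimization. Shalev-Shwartz et al. (2009) showed that empirical minimization can fail on a learnable problem. Feldman (2016) and Carmon et al. (2024) determined the dependence on dimension, and Burla and Livni (2026) obtained unique overfitting solutions in linear dimension. Yang and Yuan (2026) identify a different failure, caused by tails.

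The high-dimensional examples above use specially designed convex losses, whereas the loss in (P1) is a transportation problem. To our knowledge, neither the logarithmic law nor the lower bound for all decision-blind forecasts was known.

**Techniques.** Example 1 rests on the poor expansion of abelian Cayley graphs with few generators (Alon and Roichman 1994). Briët et al. (2019) connect such failures of uniform convergence to locally decodable codes. Proposition 1 follows that idea, using Reed–Muller codes (see Yekhanin 2012). Our degree reduction is related to cube-connected cycles (Preparata and Vuillemin 1981). Local approximation of packing programs is studied by Kuhn et al. (2006), and we derive the version we need from Nemirovski (2004). The last step of our algorithm uses the complete-class idea of Wald (1950).

## 3. Two-Stage Model and Forecasts

### 3.1. Problem setup

Write $|\cdot|$ for the $\ell_1$ norm and $\wedge$ for the coordinatewise minimum. Assume $c,p>0$. Measure capacity in units of cost per period and demand in units of penalty. A job $j$ joining pool $h$ and class $i$ then has *return* $v_{hi}=p_i/(c_hA_{hj})$, and we write $h\sim i$. The served and lost demand in one period are

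$$f(b,d)=\max_{x\ge0}\Big\{\sum_{h\sim i}v_{hi}x_{hi}:\ \sum_ix_{hi}\le b_h,\ \sum_hv_{hi}x_{hi}\le d_i\Big\},\qquad \pi(b,d)=|d|-f(b,d).$$

For a distribution $Q$ on $\mathbb R_+^n$ with finite mean, let

$$J_Q(b)=|b|+\mathbb E_{d\sim Q}\,\pi(b,d).$$

Let $P$ be the law of demand in a uniformly chosen period, and assume $0<\mathbb E_P|d|<\infty$. Then $J=J_P$ is the objective of (P1) divided by $T$. With $J^*=\min J$, the *regret* of a plan $b$ is $J(b)/J^*-1$.

We observe $Z$ independent copies of $(D_1,\dots,D_T)$. Dependence within an observation is unrestricted.

Let $\mathcal N(\kappa,\Delta)$, with $\kappa\ge2$, be the set of networks in which all returns are at most $\kappa$ and each class has at most $\Delta$ eligible pools. We use three further terms.

- A network is *sparse* if each pool also serves at most $\Delta$ classes.
- It has *dedicated classes* if each pool is the only server of some class, with return at least 2. This implies the universal existence condition of Er and Liu (2025, Theorem 2).
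- It is a *unit network* if all costs and capacity requirements are 1 and all penalties are $\kappa$. We describe these networks in physical units, so each lost customer costs $\kappa$.

The function $f$ is concave, nondecreasing, and $\kappa$-Lipschitz in $b$ for the $\ell_1$ norm. The function $\pi$ is nondecreasing and 1-Lipschitz in $d$. Since $J(b)\ge|b|+(\mathbb E_P|d|-\kappa|b|)^+$,

$$\mathbb E_P|d|\le\kappa J^*.\tag{1}$$

### 3.2. Forecasts and the plans they induce

A *forecast* is a distribution $Q$ with finite mean. An arrival profile corresponds to the uniform distribution on its periods. SAA uses the uniform distribution $\hat P$ on the $ZT$ observed periods. A plan is *$\tau$-optimal for $Q$* if $J_Q(b)\le(1+\tau)\min J_Q$.

**Definition 1 (Decision-blind forecaster).** A decision-blind forecaster is a measurable, possibly randomized map from the observations to a forecast. It is not told where the classes sit in the network. Formally, the class labels are assigned by a uniformly random permutation that it does not observe.

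The forecaster may know the costs, the unlabeled network, and even the true distribution up to relabeling. A lower bound for random labels implies that each forecaster fails on some fixed labeling.

**Example 1 (Overfitting with two pools per class).** Take a unit network with one pool for each $x\in\mathbb F_2^{Z+4}$ and one class for each pair of pools. Each day draws a uniform nonzero vector $u$ and brings one customer to every pair $\{x,x+u\}$. Half a unit per pool serves everyone.

The observed directions are usually linearly independent, so some linear functional $\chi$ equals 1 on all of them. Placing one unit on each pool with $\chi(x)=1$ costs the same and serves every observed day. Yet on almost half of all days, this plan loses half the customers. ∎

Adding noise to the observed demands would break the tie in this example. The example also needs pools of high degree. The next section removes each limitation in turn.

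## 4. Limits of Uncorrected Forecasts

### 4.1. Arbitrary decision-blind forecasts

**Theorem 1 (No size-free guarantee without decision focus).** *Fix $\kappa>6$, $Z\ge1$ and $\tau\in(0,1)$. There are a unit network in $\mathcal N(\kappa,2)$ with dedicated classes and a distribution of 0–1 demands, with $T=1$, such that the following holds. For every decision-blind forecaster, with probability at least $3/4$, the forecast has a $\tau$-optimal plan $b$ with*

$$J(b)\ge\frac{\kappa}{6}\,J^*.$$

*The network has $\exp(\mathrm{poly}(\kappa Z/\tau))$ nodes.*

Buying nothing costs $\kappa J^*$ in this instance, so the bad plan is within a constant factor of having no plan at all.

The obstacle is the unknown level of aggregation. Noise protects the planner only if it survives aggregation over interchangeable classes without overwhelming the capacity. The next lemma shows that nonnegative noise can do this at only a few levels.

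**Lemma 1 (Noise is invisible at most scales).** *Consider at least $w2^S$ exchangeable nonnegative random variables. For $0\le s<S$, let $X_s$ and $X_s'$ be $2^{-s}$ times the sums over two disjoint blocks of size $w2^s$. Then for every $\rho>0$,*

$$\frac1S\sum_{s=0}^{S-1}\mathbb E\,|X_s\wedge\rho-X_s'\wedge\rho|\le\frac{4\rho}{\sqrt S}.$$

**Remark 1.** The tolerance $\tau$ may shrink arbitrarily fast with $Z$, but it must be positive. We do not claim Theorem 1 for $\tau=0$. The next result needs no tolerance.

### 4.2. Sample average approximation on sparse networks

**Theorem 2 (The logarithmic law).** *Fix $\kappa\ge3$, $\Delta\ge6$ and $Z\ge2$.*

*(a) For every sparse network in $\mathcal N(\kappa,\Delta)$, every $T$ and every demand distribution, the worst SAA solution has expected regret at most $C/\log Z$. Here $C$ depends only on $\kappa$ and $\Delta$.*

*(b) For some such network with dedicated classes and some distribution with $T=2$, SAA has a unique solution. With probability at least $1/2$, its regret is at least $\kappa/(100\log_2Z)$.*

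*(c) There is such a network on which every estimator $\tilde J$ of the cost function satisfies, for some demand distribution,*

$$\mathbb E\max_{b\in\{0,1\}^m}|\tilde J(b)-J(b)|\ge\frac{\kappa J^*}{200\log_2Z}.$$

Thus SAA needs $\exp(\Theta(1/\varepsilon))$ observations to guarantee regret $\varepsilon$ on sparse networks. The same holds for the plan encoded by Algorithm 1 of Er and Liu (2025). Part (c) makes their curse of dimensionality precise: no estimate of the demand distribution evaluates all plans at a faster rate.

The upper bound comes from locality. Up to an error of order $1/r$, service to a class depends only on capacities within distance $O(r)$.

**Lemma 2 (Local approximation).** *On a sparse network, for each integer $r\ge1$ there are functions $g_i(b,d)$, defined for $b>0$, such that*

$$0\le f(b,d)-\sum_ig_i(b,d)\le\frac{\kappa(\Delta+2)|b|}{r},\qquad 0\le g_i(b,d)\le\kappa\sum_{h\sim i}b_h.$$

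*Each $g_i$ depends on $b$ only through pools within distance $2r+1$ of $i$.*

The network in Theorem 2(b) is exponentially large. Almost the same slow rate occurs when the network is only slightly larger than the sample, although the bad solution is then not unique.

**Proposition 1 (Nearly linear size).** *Fix $\delta\in(0,1)$ and $\kappa\ge2$. For all large $Z$, there are a sparse unit network in $\mathcal N(\kappa,6)$, with dedicated classes and at most $Z^{1+\delta}$ nodes, and a demand distribution with the following property. For every sample, some SAA solution has regret at least $\kappa/(\log Z)^{3+2/\delta}$.*

## 5. Correction Method with the Optimal Rate

The correction first confines each capacity to an interval determined by nearby demand. Let $W_h(d)=2\sum_{i\sim h}d_i$. By (1),

$$\sum_h\mathbb E_PW_h\le2\Delta\kappa J^*.\tag{2}$$

**Lemma 3 (Capacity envelope).** *If $B\ge0$ and $Q(W_h>B)\le1/(2\kappa)$, then every minimizer of $J_Q$ has $b_h\le B$.*

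By (2), the total width of the resulting box is proportional to $J^*$, regardless of $m$. We run stochastic approximation inside this box and convert the result into arrival rates. Let $\mathcal P(b)=\{d\ge0:\pi(b,d)=0\}$ be the polytope of demands that $b$ can fully serve.

> **Algorithm 1 (Sample-efficient corrected arrival rates).** Let $K=\lfloor Z/2\rfloor$ and $\eta=1/Z$.
>
> **Step 1: Build the box.** Let $\hat B_h$ be $4\kappa$ times the average of $W_h$ over all periods of the first $K$ observations.
>
> **Step 2: Fit capacities.** Start from $b^1=0$. For the $k$th of the next $K$ observations, take a subgradient $\gamma^k\in[1-\kappa,1]^m$ of $|b|+T^{-1}\sum_t\pi(b,D_t)$ at $b^k$. Let $b_h^{k+1}$ be the projection of $b_h^k-\hat B_h\gamma_h^k/(\kappa\sqrt K)$ onto $[0,\hat B_h]$. Set $\hat b=K^{-1}\sum_{k=1}^Kb^k$.
>
> **Step 3: Convert to arrival rates.** If the network has dedicated classes $i(h)$, return the constant rate $\lambda_{i(h)}=v_{h,i(h)}\hat b_h$, with all other rates zero. Otherwise:
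>
> 1. List the vertices $d^j$ of $\mathcal P(\hat b)$ and minimize $|b|+(1-\eta)\max_j\pi(b,d^j)$. Let $\bar b$ be a solution and let $(w_j)$ be optimal dual probability weights on the vertices.
> 2. Let $s^j\le d^j$ be the demand served by $\bar b$ under an optimal routing.
> 3. Return a profile long enough to give each $s^j$ a fraction at least $(1-\eta)w_j$ of the periods. Fill the remaining periods with the vertices of $\mathcal P(\bar b)$, using each at least once.

**Theorem 3 (Size-free optimal rate).** *For every network in $\mathcal N(\kappa,\Delta)$, every $T$, every demand distribution and every $Z\ge2$,*

$$\mathbb E\,J(\hat b)\le\Big(1+\frac{21\kappa^3\Delta}{\sqrt Z}\Big)J^*.$$

*(a) With dedicated classes, every $\tau$-optimal plan for the returned constant rate satisfies $J(b)\le(1+\kappa\tau)J(\hat b)$.*

*(b) Without dedicated classes, every optimal plan for the returned profile satisfies $J(b)\le J(\hat b)/(1-1/Z)$.*

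The order $Z^{-1/2}$ is optimal already for one item. All our lower-bound networks have dedicated classes. Hence, for $\tau\le Z^{-1/2}$, a single constant arrival rate attains this order on the very networks where decision-blind forecasts and SAA fail.

**Remark 2.** The profile in (b) may be much longer than $T$, and we claim no running-time bound for constructing it. Example 3 of Er and Liu (2025) shows that $T$ periods cannot always suffice.

## 6. Conclusion

When each class has few eligible pools, corrected arrival rates can be learned at the single-item rate. Decision-blind forecasts have no size-free guarantee at any positive tolerance, and SAA converges only logarithmically even on sparse networks. To obtain the statistical benefit, the correction must use the network while learning. Re-encoding an SAA solution is not enough.

These are worst-case results for independent observations, and we have not optimized the dependence on $\kappa$ and $\Delta$. We leave open whether Theorem 1 holds at zero tolerance, and what the best decision-blind rate is on sparse networks.

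## Appendix. Omitted Proofs

### Proof of Lemma 1

Define $X_S$ in the same way from one block, and let $\phi_s=\mathbb E\,e^{-2X_s/\rho}\in[0,1]$. By exchangeability, $X_{s+1}$ has the law of $(X_s+X_s')/2$. Therefore

$$\mathbb E\big(e^{-X_s/\rho}-e^{-X_s'/\rho}\big)^2=2(\phi_s-\phi_{s+1}).$$

These terms sum to at most 2. Also, $|x\wedge\rho-x'\wedge\rho|\le e\rho\,|e^{-x/\rho}-e^{-x'/\rho}|$ for $x,x'\ge0$. By Cauchy–Schwarz, the average in the lemma is at most $e\rho\sqrt{2/S}\le4\rho/\sqrt S$. ∎

### Proof of Theorem 1

**The instance.** Let $\Lambda=\mathbb F_2^{Z+4}$ and $L=2^{Z+4}$. For $u\ne0$, a *$u$-edge* is a pair $\{x,x+u\}$. Fix $u_0\neq0$. Choose integers $\rho$, $S$ and $N$, in that order, so that

$$\frac{8\kappa^2(Z+2)}{\rho}+\frac{8(Z+1)\rho}{\sqrt S}+\frac{4\rho L^2}{N}\le\frac{\tau}{16\kappa}.\tag{3}$$

In particular, $\rho\ge48\kappa$. We can take $\rho$, $S$ and $N/L^2$ polynomial in $\kappa Z/\tau$, which gives the stated size.

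For each scale $s=0,\dots,S-1$, form $2^{S-s}$ disjoint components. A component has one pool for each $x\in\Lambda$ and three kinds of classes:

- $2^s$ *ordinary* classes on every edge;
- $N2^s$ *dormant* classes on every $u_0$-edge;
- one dedicated class per pool.

A class on an edge can be served by its two endpoints.

A demand observation draws a uniform nonzero $u$ and puts one customer in every ordinary class on every $u$-edge. Total demand is $V=S2^SL/2$. Capacity $2^{s-1}$ at each pool of scale $s$ serves all of it, so $J^*=V$.

Let $u_1,\dots,u_Z$ be the observed directions. The vectors $u_0,\dots,u_Z$ are linearly independent with probability at least $1-\sum_{z=1}^Z2^z/L\ge7/8$. Assume this, and choose a linear functional $\chi$ with $\chi(u_z)=1$ for $0\le z\le Z$.

**A bad plan.** Let $Q$ be the forecast and let $b$ minimize $J_Q$. If $J_Q(b)<V/2$, then $|b|<V/2$ and $J(b)\ge\kappa V/2$, and we are done. It therefore suffices to find a bad plan $b'$ with $J_Q(b')\le J_Q(b)+\tau V/2$.

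In a component of scale $s$, measure capacity and demand in units of $2^s$. Its share of $J^*$ is then $L/2$. If $b$ gives the component more than $\kappa L$ capacity, leave it unchanged. Its true cost already exceeds $\kappa L$.

Otherwise, call a pool *heavy* if $b_x>\rho/2$. There are at most $2\kappa L/\rho\le L/24$ heavy pools. Let $\theta\le\kappa L$ be the total capacity of the other pools. Define $b'$ by keeping the heavy capacities and redistributing $\theta$ equally over the $L/2$ pools with $\chi(x)=1$. Each receives a share $2\theta/L\le2\kappa$, and $|b'|=|b|$.

A fresh direction has $\chi(u)=0$ with probability at least $2/5$. In that case, at least $L/4-L/24$ of the $u$-edges have no capacity at either end. The component's true cost is thus at least $\kappa L/12$. Summing over components gives $J(b')\ge\kappa V/6$.

**Loss under one forecast vector.** Fix a demand vector $d$ and a modified component. For $1\le z\le Z$ and a $u_z$-edge $e$, let $X_{z,e}$ be the demand of its ordinary classes. For a $u_0$-edge $e$, let $X_{0,e}$ be the demand of its dormant classes. Let $Y$ be the total demand of all other classes in the component. Fix one reference $u_z$-edge $e_z$ for each $z$, and put

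$$\bar X=\frac L2\sum_{z=0}^Z(X_{z,e_z}\wedge\rho),\qquad \xi=\sum_{z=0}^Z\sum_e|X_{z,e}\wedge\rho-X_{z,e_z}\wedge\rho|.$$

Let $\sigma$ be the most that the heavy capacities can serve on their own. The other pools serve at most $\rho$ on any edge. Hence $b$ serves at most

$$\sigma+\min\{\theta,\bar X+\xi+Y\}.$$

Under $b'$, route the heavy capacities so that they serve $\sigma$. Let each pool with $\chi(x)=1$ use its share on the $Z+1$ demands $X_{z,e}$ at $x$. Every $u_z$-edge has exactly one such endpoint, so these shares alone could serve at least $\min\{\theta,\bar X\}-\xi$. To avoid conflicts, discard the share of $x$ whenever $x$ or some $x+u_z$ is heavy. Thus $b'$ serves at least

$$\sigma+\min\{\theta,\bar X\}-\xi-4\kappa^2(Z+2)L/\rho.$$

Write $X=X_{0,e_0}$. If $X\ge\rho$, then $\bar X\ge\theta$ and the two minima agree. Otherwise, they differ by at most

$$\xi+(Y\wedge\theta)\le\xi+L(Y\wedge\rho)\le\xi+\frac{2L\rho Y}{Y+X},$$

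with $0/0=0$. The service lost by moving from $b$ to $b'$ is therefore at most

$$\Gamma=2\xi+\frac{2L\rho Y}{Y+X}+\frac{4\kappa^2(Z+2)L}{\rho}.$$

This bound does not depend on $b$. It also holds trivially for unchanged components.

**Averaging over labels.** Condition on the directions, the labeled observations and the forecaster's randomness. This fixes $Q$.

The classes fall into $Z+1$ groups: the ordinary classes of each observed direction, and all remaining classes. The observations reveal only which labels belong to each group, so labels remain uniformly permuted within groups. For any fixed labeled vector $d$, the demands within a group are therefore exchangeable.

Apply Lemma 1 with $w=1$ for $z\ge1$ and $w=N$ for $z=0$. The average of $\mathbb E\xi$ over scales is at most $2(Z+1)L\rho/\sqrt S$.

The sum $Y$ involves at most $2^sL^2$ classes and $X$ involves $N2^s$ others, all from the last group. Exchangeability gives $\mathbb E[Y/(Y+X)]\le L^2/N$.

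By (3), the average of $\mathbb E\Gamma$ over scales is at most $(L/2)\,\tau/(16\kappa)$. The components of each scale have total weight $2^{S-s}2^s=2^S$. Integrating over $d\sim Q$ gives

$$\mathbb E\,[J_Q(b')-J_Q(b)]\le\tau V/16.$$

The difference is nonnegative, so by Markov's inequality it is at most $\tau V/2$ with probability at least $7/8$. The total failure probability is at most $1/4$. ∎

### Proof of Lemma 2

Let $z_h$ range over the probability simplex on the classes of pool $h$. Then

$$f(b,d)=\max_z\ \min_{y\in[0,1]^n}\Big\{\sum_i(1-y_i)d_i+\sum_{h\sim i}y_iv_{hi}b_hz_{hi}\Big\}.$$

Use the Euclidean norms

$$\|z\|^2=\sum_hb_h\|z_h\|_2^2,\qquad \|y\|^2=\sum_iy_i^2\sum_{h\sim i}b_h,$$

ignoring classes with no pool. By Cauchy–Schwarz, the bilinear term has operator norm at most $\kappa$. The squared diameter of the domain is at most $(\Delta+2)|b|$.

We use the following result of Nemirovski (2004). Suppose a convex–concave function has a $\kappa$-Lipschitz gradient field on a product of compact convex sets. Then $r$ extragradient iterations with step $1/(2\kappa)$ give an averaged point whose duality gap is at most $\kappa\,\mathrm{diam}^2/r$.

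Start from uniform $z_h$ and $y=0$, and let $\bar z$ be the averaged point. Set

$$g_i(b,d)=\min\Big\{d_i,\ \sum_{h\sim i}v_{hi}b_h\bar z_{hi}\Big\}.$$

Both inequalities of the lemma follow. Each iteration consists of two projected gradient steps. The projections separate over nodes, and in each step a node reads only its own data and that of its neighbors. This gives the stated locality. ∎

### Proof of Lemma 3

Suppose $b_h>B$, and lower $b_h$ to $B$. If $W_h(d)\le B$, jobs with return above $1/2$ use at most $B$ units of the pool. Each removed unit then loses at most $1/2$. In every case it loses at most $\kappa$.

With $\alpha=Q(W_h>B)\le1/(2\kappa)$, the expected loss per unit is at most $(1-\alpha)/2+\kappa\alpha<1$. The saving per unit is 1, which contradicts optimality. ∎

### Proof of Theorem 2(a)

Let $B_h=4\kappa\,\mathbb E_PW_h$. By (2), $|B|\le8\kappa^2\Delta J^*$. Markov's inequality gives $P(W_h>x)\le1/(4\kappa)$ for $x\ge B_h$. By Lemma 3, a true optimum $b^*$ satisfies $b^*\le B$.

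For $x\ge B_h$, an SAA solution can have $b_h>x$ only if $\hat P(W_h>x)>1/(2\kappa)$. This frequency is an average of $Z$ independent $[0,1]$-valued variables. By Chebyshev's inequality, the event has probability at most $16\kappa^2P(W_h>x)/Z$. Integrating over $x$ and summing over $h$ gives

$$\mathbb E\max_{b\in\arg\min J_{\hat P}}|(b-B)^+|\le32\kappa^3\Delta J^*/Z.\tag{4}$$

Let $\Xi=\sup_{0\le b\le B}|\mathbb E_{\hat P}f(b,d)-\mathbb E_Pf(b,d)|$. Comparing an SAA solution $b$ with $b\wedge B$ and then with $b^*$ gives

$$J(b)-J^*\le2\Xi+(\kappa+1)|(b-B)^+|.\tag{5}$$

To bound $\Xi$, delete the pools with $B_h=0$. Round each $b_h$ up to the grid $\{B_h/r,2B_h/r,\dots,B_h\}$, which increases $f$ by at most $\kappa|B|/r$. Then apply Lemma 2.

Each $g_i$ depends on at most $M=\Delta^{2r+2}$ capacities. On the grid, it is one of at most $r^M$ functions of $d$, all with values in $[0,\kappa\sum_{h\sim i}B_h]$. Hoeffding's maximal inequality, applied separately to each class, yields

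$$\mathbb E\,\Xi\le\kappa|B|\left(\frac{\Delta+3}{r}+\Delta\sqrt{\frac{M\log(2r)}{2Z}}\right).$$

Take $r=\lceil\log Z/(4\log\Delta)\rceil$, so that $M\le\Delta^4\sqrt Z$. The bracket is $O(1/\log Z)$ for fixed $\Delta$. Combining with (4) and (5) proves the claim. ∎

### Proof of Theorem 2(b) and (c)

**Butterflies.** A *butterfly* on $G=\mathbb F_2^r$ has pools $(a,l)$ for $a\in G$ and $0\le l\le r$. For $l\ge1$, pool $(a,l-1)$ shares one class with $(a,l)$ and one with $(a+e_l,l)$, where $e_l$ is the $l$th unit vector. Pools at level 0 are *terminals* and the others are *relays*. Relays at level $r$ are also called *ports*.

*Setting* $j\in G$ puts one customer in the class between $(a,l-1)$ and $(a+j_le_l,l)$, for all $a$ and $l\ge1$. This splits the pools into disjoint paths, called *wires*. The wire from terminal $a$ ends at port $a+j$ and has $r$ relays and $r$ customers.

**The instance.** Let $r=\lceil2\log_2Z\rceil$, so that $2r+1\le7\log_2Z$. Let $\Lambda=\mathbb F_2\times(\mathbb F_2^2)^G$, with elements $x=(x_*,(x_a)_{a\in G})$. Write $e_*$ for the first unit vector, and $u[a]$ for the vector with $u\in\mathbb F_2^2$ in position $a$ and zero elsewhere.

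Build a unit network with one butterfly for each $x\in\Lambda$. Add:

- a dedicated class for each pool;
- a class joining terminal $a$ of butterflies $x$ and $x+e_*$;
- for each nonzero $u\in\mathbb F_2^2$, a *$u$-bridge* class joining port $a$ of butterflies $x$ and $x+u[a]$.

All degrees are at most 6. Let $N$ be the number of terminals and let $V=(2r+1)N/2$.

An observation draws $j\in G$ and a nonzero $u\in\mathbb F_2^2$ uniformly. Period 1 has one customer in each relay's dedicated class and in each class joining two terminals. Period 2 uses setting $j$ in all butterflies and has one customer on each $u$-bridge.

In period 2, the pools split into $N/2$ paths, each with $2r$ relays and $2r+1$ customers. The ends of a path are the terminals

$$(x,a)\quad\text{and}\quad(x+u[a+j],\,a).\tag{6}$$

Each period has total demand $V$. Hence every plan costs at least $V$, with equality exactly when $|b|=V$ and no customer is lost.

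At equality, period 1 forces capacity 1 on every relay and total capacity 1 on each of its terminal pairs. Period 2 then forces total capacity 1 on each pair (6). These conditions also suffice: if the ends of a path have capacities $t$ and $1-t$, split every customer on it in these proportions. In particular, capacity $1/2$ at all terminals is optimal, and $J^*=V$.

**Part (b).** The observed settings $j_1,\dots,j_Z$ are distinct with probability at least $1-Z^2/2^{r+1}\ge1/2$. On this event, the vectors $e_*,u_1[a+j_1],\dots,u_Z[a+j_Z]$ are linearly independent for each $a$. The graph of observed terminal pairs is then a disjoint union of hypercubes.

On each hypercube, an SAA solution has capacity $t$ on one side of the bipartition and $1-t$ on the other. The SAA solution set is thus a product of segments. At each of its vertices, exactly half of the terminals have zero capacity.

Fix such a vertex and any $j$. Partition the terminals into the $N/4$ quadruples $\{(x+u[a+j],a):u\in\mathbb F_2^2\}$. As $u$ ranges over its three nonzero values, (6) lists each of the six pairs in a quadruple once.

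A quadruple with $k$ empty terminals contains $\binom k2\ge k-1$ empty pairs. In total there are at least $N/2-N/4=N/4$ empty pairs, and each loses a customer. Averaging over $u$ and the two periods gives excess cost at least $\kappa N/24$. The regret is therefore at least

$$\frac{\kappa}{12(2r+1)}\ge\frac{\kappa}{84\log_2Z}.$$

Finally, increase the unit costs by a sufficiently small generic vector. There are finitely many samples, and each SAA objective is polyhedral and coercive. For every sample, the perturbed problem thus has a unique solution, which is a vertex of the original solution set. Regrets change by an arbitrarily small amount, and all returns stay in $[2,\kappa]$. This proves (b).

**Part (c).** Use the unperturbed network. For a vector $\sigma=(\sigma_j)_{j\in G}$ of nonzero elements of $\mathbb F_2^2$, let $J_\sigma$ be the cost when $j$ is uniform and $u=\sigma_j$. Its minimum is $V$.

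Let $\chi_u$ be the nonzero linear functional on $\mathbb F_2^2$ that vanishes at $u$. For another such vector $\omega$, let $b^\omega$ have capacity 1 on relays and capacity

$$x_*+\sum_j\chi_{\omega_j}(x_{a+j})\bmod2$$

at terminal $(x,a)$. This plan serves everyone in scenario $(j,u)$ unless $u=\omega_j$, in which case it loses exactly $N/4$ customers. Hence

$$J_\sigma(b^\omega)=V+\frac{\kappa N}{8}\,\alpha(\sigma,\omega),$$

where $\alpha$ is the fraction of coordinates on which $\sigma$ and $\omega$ agree.

Let $\hat\omega$ maximize $\tilde J(b^\omega)$. Comparing $b^{\hat\omega}$ with $b^\sigma$ shows that the estimation error is at least $(\kappa N/16)(1-\alpha(\sigma,\hat\omega))$.

Now draw $\sigma$ uniformly. At least half of its coordinates are unobserved, and each of these is guessed wrongly with probability $2/3$. The expected error is therefore at least $\kappa N/48\ge\kappa V/(168\log_2Z)$. The same bound holds for some fixed $\sigma$. ∎

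### Proof of Proposition 1

Let $\ell=\lceil(\log Z)^{2/\delta}\rceil$ and $k=\lceil\log(2Z)/\log\ell\rceil$. Let $q$ be the least power of two with $q\ge k\ell$. Fix $H\subset\mathbb F_q$ of size $\ell$, and identify $\mathbb F_q^k$ additively with $\mathbb F_2^r$. For large $Z$ we have $4\le2k\le\log Z$. Consequently,

$$q^k\le(2Z\ell)^{1+\delta/2},\qquad q\le\ell\log Z,\qquad r=O(\log Z).$$

**The code.** Extend any $\sigma:H^k\to\{0,1\}$ to a polynomial of degree below $\ell$ in each variable. Compose it with an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that sends 1 to 1, and call the result $w_\sigma$.

The polynomial has total degree at most $q-2$, so its values on any line sum to zero. Thus, if $y_1,\dots,y_{q-1}$ are the nonzero points of a line through the origin,

$$\sum_{i=1}^{q-1}w_\sigma(y_i+j)=\sigma(j)\quad\text{in }\mathbb F_2,\qquad j\in H^k.\tag{7}$$

**The instance.** Take four butterflies on $\mathbb F_q^k$, indexed by $(s,a)\in\mathbb F_2^2$. For each line through the origin, add classes $(i,s)$ for $1\le i\le q$ and $s\in\mathbb F_2$. Port $y_i$ of butterfly $(s,a)$ can serve classes $(i,s)$ and $(i+1,s+a)$. Each of these classes has one customer, except $(1,0)$ and $(q,0)$.

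For each $s$, add a class with one customer, shared by port 0 of butterflies $(s,0)$ and $(s,1)$. Give every pool a dedicated class with no demand.

Let $T=1$. An observation puts all four butterflies in the same uniform setting $j\in H^k$. Degrees are at most 6, there are $O(rq^k)\le Z^{1+\delta}$ nodes, and total demand is always $V=(4r+2)q^k$.

**The plans.** Let $b^\sigma$ have capacity 1 on all relays. Give terminal $x$ of butterfly $(s,a)$ capacity 1 if $w_\sigma(x)=a$, and 0 otherwise. Then $|b^\sigma|=V$.

After serving its own customers, a wire has a spare unit at its port exactly when its terminal has capacity 1. The two customers at port 0 can always be served. For each line, the spare units link the classes $(i,s)$ into two disjoint paths. By (7), these run from $(1,s)$ to $(q,s+\sigma(j))$.

If $\sigma(j)=1$, each path has $q-1$ customers and $q-1$ spare units, and everyone is served. If $\sigma(j)=0$, the path from $(1,1)$ has $q$ customers, while the wires that can reach them have only $q-1$ spare units. At least one customer is then lost on each of the at least $q^{k-1}$ lines.

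Taking $\sigma\equiv1$ shows that $J^*=V$. Taking $\sigma$ to be the indicator of the observed settings gives an SAA solution. It fails on at least half of the $\ell^k\ge2Z$ settings, so its regret is at least $\kappa/(2q(4r+2))$. For large $Z$, this exceeds the claimed bound. ∎

### Proof of Theorem 3

**Steps 1 and 2.** Let $b^*$ be optimal. If $b_h^*>0$, Lemma 3 implies $P(W_h\ge b_h^*)\ge1/(2\kappa)$. By the multiplicative Chernoff bound, the frequency of this event in the first $K$ observations is at least $1/(4\kappa)$, except with probability $e^{-K/(16\kappa)}$. When it is, $\hat B_h\ge b_h^*$. Since $|b^*|\le J^*$,

$$\mathbb E\,J(b^*\wedge\hat B)-J^*\le\kappa J^*e^{-K/(16\kappa)}\le4\kappa^{3/2}J^*/\sqrt K.$$

Condition on $\hat B$ and put $y=b^*\wedge\hat B$. Expanding $(b_h^{k+1}-y_h)^2$ and telescoping gives

$$\sum_{k=1}^K\gamma_h^k(b_h^k-y_h)\le\kappa\hat B_h\sqrt K.$$

Each $b^k$ is independent of the observation used at step $k$. Summing over $h$ and using convexity,

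$$\mathbb E\,[J(\hat b)-J(y)]\le\kappa\,\mathbb E|\hat B|/\sqrt K\le8\kappa^3\Delta J^*/\sqrt K,$$

where the last inequality is (2). Since $K\ge Z/3$, the two bounds sum to at most $21\kappa^3\Delta J^*/\sqrt Z$.

**Part (a).** The fluid cost is $\sum_h[b_h+v_{h,i(h)}(\hat b_h-b_h)^+]$. It is at least $|\hat b|+|b-\hat b|$, and it equals $|\hat b|$ at $\hat b$. A $\tau$-optimal plan therefore has $|b-\hat b|\le\tau|\hat b|\le\tau J(\hat b)$. The claim follows because $J$ is $\kappa$-Lipschitz.

**Part (b).** If $s$ is the part of $d$ served by an optimal routing of a plan $b'$, then $|d-s|=\pi(b',d)$. Hence, for every $b$,

$$\pi(b,d)\le\pi(b',d)+\pi(b,s).\tag{8}$$

The minimax objective in Step 3 equals $|\hat b|$ at $\hat b$. By convexity of $\pi$ in demand, $|\bar b|+(1-\eta)\pi(\bar b,s)\le|\hat b|$ for all $s\in\mathcal P(\hat b)$. Applying (8) with $b=\bar b$ and $b'=\hat b$ gives

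$$(1-\eta)J(\bar b)\le J(\hat b).$$

By linear programming duality, $\bar b$ minimizes $|b|+(1-\eta)\sum_jw_j\pi(b,d^j)$. Applying (8) with $b'=\bar b$ gives, for every $b$,

$$|b|+(1-\eta)\sum_jw_j\pi(b,s^j)\ge|\bar b|.$$

The fluid cost of $\bar b$ under the returned profile is $|\bar b|$. By the last inequality, an optimal plan $b$ can lose nothing in the periods that list the vertices of $\mathcal P(\bar b)$. Thus $\mathcal P(b)\supseteq\mathcal P(\bar b)$ and $|b|\le|\bar b|$. Using (8) once more, $J(b)\le J(\bar b)\le J(\hat b)/(1-\eta)$. ∎
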